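# Proportion of Nonzero Means: The Hardest Noise and a Universal Resolution Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin (2008) estimated the proportion of nonzero normal means through the characteristic function, and suggested that the Gaussian is in a sense the most difficult noise for this problem. We ask which noise really is the most difficult. The noise law is known but arbitrary, and the nonzero means are at least $a$ in absolute value but otherwise unrestricted. No lower bound on the characteristic function is assumed.

For every class of noises defined by log-convex moment bounds $E|z|^k\le M_k$, we show that the minimax error under the worst noise is $\exp\{-\Theta(aT_n)\}$ for $aT_n$ up to a small multiple of $\log n$. Here $T_n=\sum_{k\le\log n}M_{k-1}/M_k$ is a partial Carleman sum, and all constants are universal. Uniform consistency is possible exactly when $aT_n\to\infty$.

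For noise in $[-1,1]$ and $a\le1$, the worst rate is exactly $n^{-1/(2\lfloor2/a\rfloor)}$, and binomial noise attains it. Among sub-Gaussian noises, the Gaussian is the hardest up to a constant factor in $a$, and this factor is at least $\sqrt2$. Among log-concave noises it is far from the hardest: the worst resolution is $1/\log\log n$.

**Keywords:** Carleman's condition, Characteristic function, Deconvolution, Least favourable noise, Uniform consistency.

## 1 Introduction

Suppose we observe
$$X_j=\mu_j+z_j,\qquad j=1,\dots,n,$$
where the $z_j$ are independent draws from a known law $f$, which need not have a density. The target is $\epsilon_n(\mu)=\frac1n\#\{j:\mu_j\ne0\}$. Let $\Theta_n(a)$ be the set of vectors $\mu$ whose nonzero entries satisfy $|\mu_j|\ge a$, and put
$$R_n(f,a)=\inf_{\hat\epsilon}\ \sup_{\mu\in\Theta_n(a)}E|\hat\epsilon-\epsilon_n(\mu)|.$$

### 1.1 Finding the hardest noise: motivations

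For Gaussian noise, Jin (2008) obtained uniform consistency when $a$ is slightly above $1/\sqrt{\log n}$. His estimators divide by the amplitude $A(t)=Ee^{itz}$, and the Gaussian amplitude decays very fast. This led him, in his Section 7.1, to single out the Gaussian as the most difficult case.

We turn that remark into a question: *among all noises of a given size, which one best hides the number of signals?* Standard deconvolution theory does not answer it, because that theory starts from assumptions on $|A|$. The amplitude of a small noise can have zeros of high order, in irregular clusters. Also, the means are unbounded, so lost frequencies cannot be recovered by analytic continuation.

Nevertheless, the size of the noise determines the worst case. The table summarizes our results. The resolution is the order that $a$ must exceed for uniform consistency.

| Class of noises | Worst resolution | Worst $R_n$, fixed $a\le1$ |
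|---|---|---|
| Supported in $[-1,1]$ | $1/\log n$ | $\asymp n^{-1/(2\lfloor2/a\rfloor)}$ |
| Sub-Gaussian | $1/\sqrt{\log n}$ | $e^{-\Theta(a\sqrt{\log n})}$ |
| Log-concave, variance 1 | $1/\log\log n$ | $(\log n)^{-\Theta(a)}$ |
| Moment bounds violating Carleman's condition | $1$ | bounded away from 0 |

### 1.2 Ideas and a preliminary bound

Jin averages over frequencies with a compactly supported density $\omega$. We place the compact support on the other side of the Fourier transform.

**Definition 1.** A probability density $\omega$ on $\mathbb R$ is *$a$-admissible* if $\int\omega(t)e^{itu}dt=0$ for all $|u|\ge a$.

By the Paley–Wiener theorem, a density that is an entire function of exponential type at most $a$ is $a$-admissible. Every admissible density gives an oracle equivalence on $\Theta_n(a)$:
$$\epsilon_n(\mu)=1-\int\omega(t)\,\frac1n\sum_je^{it\mu_j}\,dt .$$
To estimate the right side, we discard the bad frequencies $B_\eta=\{t:|A(t)|\le\eta\}$. Write $\rho=\int_{B_\eta}\omega$ and define
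$$\hat\epsilon=\frac1n\sum_j[1-\kappa(X_j)],\qquad \kappa(x)=\frac1{1-\rho}\,\mathrm{Re}\int_{B_\eta^c}\frac{\omega(t)e^{itx}}{A(t)}\,dt.\tag{1.1}$$

**Lemma 1.1.** If $\omega$ is $a$-admissible and $\rho\le1/2$, then for all $\mu\in\Theta_n(a)$,
$$E|\hat\epsilon-\epsilon_n(\mu)|\le2\rho\,\epsilon_n(\mu)+\frac2{\sqrt n}\int_{B_\eta^c}\frac{\omega}{|A|}.$$

Indeed, $E\kappa(u+z)=(1-\rho)^{-1}\int_{B_\eta^c}\omega(t)\cos(tu)\,dt$. This equals 1 at $u=0$ and is at most $2\rho$ in modulus for $|u|\ge a$. The standard deviation of $\hat\epsilon$ is at most $n^{-1/2}\sup|\kappa|$, and the lemma follows.

The task is therefore to find an admissible $\omega$ that avoids $B_\eta$. We first show that moment bounds force some polynomial of high degree to be tiny on the low-frequency part of $B_\eta$. We then keep only every $m$-th zero of that polynomial, which lowers its degree enough to build $\omega$ from it.

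### 1.3 Content of this paper

Section 2 treats general moment classes and reviews earlier work. Section 3 gives the exact rate for bounded noise. Section 4 compares the worst noise with the Gaussian. Section 5 contains concluding remarks, and Section 6 the proofs. Unless stated otherwise, $c,C,n_0$ are positive universal constants that may change from line to line.

## 2 Main results

For a sequence $0<q_1\le q_2\le\cdots$, define
$$\mathcal F(q)=\{f:\ E|z|^k\le q_1\cdots q_k\text{ for all }k\ge1\},\qquad S_N=\sum_{k=1}^N\frac1{q_k},\qquad T_n=S_{\lfloor\log n\rfloor}.$$
Absolute moments are log-convex. So every nonzero noise with finite moments belongs to the class given by its own ratios $q_k=E|z|^k/E|z|^{k-1}$. For this choice, Carleman's inequality gives
$$T_n\le\sum_{k\le\log n}\frac1{(E|z|^k)^{1/k}}\le eT_n.$$

### 2.1 An oracle that avoids the bad frequencies

**Theorem 2.1.** There are universal constants $c_0>0$ and $C_0\ge1$ with the following property. Let $f\in\mathcal F(q)$ and $a>0$, and let $D,N$ be integers with $1\le D\le\min\{c_0aS_N,N\}$. Then some $a$-admissible density satisfies
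$$\int_{\{|A|\le e^{-C_0N}\}}\omega\le e^{-D}.$$

### 2.2 Uniformly consistent estimation

Combined with Lemma 1.1, this gives a bound that covers both dense and moderately sparse means.

**Theorem 2.2.** Fix $0<\gamma\le1/2$. For all $n\ge3$, $a>0$ and $f\in\mathcal F(q)$, there is an estimator such that, for all $\mu\in\Theta_n(a)$,
$$E|\hat\epsilon-\epsilon_n(\mu)|\le C\max\{\epsilon_n(\mu),n^{\gamma-1/2}\}\,\exp\big(-c\min\{aT_n,\log n\}\big).$$
Here $c$ and $C$ depend only on $\gamma$.

Thus, when $a_nT_n\to\infty$, the ratio $\hat\epsilon/\epsilon_n(\mu)$ tends to 1 in mean, uniformly over $\mu\in\Theta_n(a_n)$ with $\epsilon_n(\mu)\ge n^{\gamma-1/2}$. For any sub-Gaussian noise, this covers the parameter class of Jin's Theorem 2.4, without its $\ell^1$ constraint.

### 2.3 The least favourable noise

**Theorem 2.3.** For every $q$ and $n\ge n_0$, there is a symmetric unimodal density $f\in\mathcal F(q)$ such that $R_n(f,a)\ge ce^{-CaT_n}$ whenever $aT_n\le c\log n$.

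Taking $\gamma=1/2$ in Theorem 2.2 gives the matching upper bound.

**Corollary 2.1.** For $n\ge n_0$ and $aT_n\le c\log n$,
$$ce^{-CaT_n}\le\sup_{f\in\mathcal F(q)}R_n(f,a)\le Ce^{-caT_n}.$$
Moreover, $\sup_{f\in\mathcal F(q)}R_n(f,a_n)\to0$ if and only if $a_nT_n\to\infty$.

In particular, signals of a fixed size can be counted uniformly over $\mathcal F(q)$ exactly when Carleman's condition $\sum1/q_k=\infty$ holds. For tails of type $e^{-|x|^p}$ we have $q_k\asymp k^{1/p}$. Then $T_n$ has order $(\log n)^{1-1/p}$, $\log\log n$ or $1$, according as $p>1$, $p=1$ or $p<1$.

### 2.4 Earlier work

For Gaussian noise, Cai and Jin (2010) found optimal rates for the proportion under smoothness assumptions, and Carpentier and Verzelen (2019) found the minimax separation rates for testing sparsity. The Gaussian scale $1/\sqrt{\log n}$ is therefore not new. Chen (2019) extended Jin's construction to other families, including location families whose amplitude has no real zeros. Gugushvili, van Es and Spreij (2011) estimated an atom under ordinary smooth and supersmooth noise.

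Vanishing amplitudes have been studied in density deconvolution. Hall and Meister (2007) and Belomestny and Goldenshluger (2021) obtained rates when the zeros have a prescribed structure, and showed that their multiplicity matters. Our binomial example uses this effect. Meister (2007) needed little information on $A$, but assumed a compactly supported signal. Trong et al. (2014) used entire function theory to bound the measure of the set where $|A|$ is small, and derived logarithmic rates. We know of no earlier matching bounds for the worst noise in a moment class or a support class.

Lemma 6.1 below is a version of the zero-counting theorem of Bang (1953). Nazarov, Sodin and Volberg (2004) used Bang's method to prove a Remez inequality for smooth functions. That inequality is the closest analytic predecessor of Theorem 2.1.

## 3 Bounded noise

For noise in $[-1,1]$ and small $a$, Corollary 2.1 gives a worst error of $n^{-\Theta(a)}$. The exact exponent is a step function of $a$.

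**Theorem 3.1.** Fix $0<a\le1$ and let $k=\lfloor2/a\rfloor$. There are positive constants $c_a,C_a$ such that, for all large $n$,
$$c_an^{-1/(2k)}\le\sup_{f:\,f([-1,1])=1}R_n(f,a)\le C_an^{-1/(2k)}.$$
The lower bound holds for the fixed noise $z=a(Y-k/2)$, where $Y\sim\mathrm{Binomial}(k,1/2)$.

So every bounded noise allows a polynomial rate, however smooth its density is. The hardest bounded noise is the longest simple random walk with steps $\pm a/2$ that fits in the interval. It nearly erases the difference between means on the even and on the odd multiples of $a$.

## 4 Comparison to Gaussian noise

Call $f$ *1-sub-Gaussian* if $Ee^{yz}\le e^{y^2/2}$ for all real $y$, and write $\phi$ for the standard normal law. In this class, Jin's remark is correct up to constants.

**Theorem 4.1.** Let $n\ge n_0$ and $a\le c\sqrt{\log n}$. For every 1-sub-Gaussian $f$,
$$R_n(f,a)\le Ce^{-ca\sqrt{\log n}},\qquad\text{while}\qquad R_n(\phi,a)\ge ce^{-Ca\sqrt{\log n}}.$$

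It is not correct at the level of constants, even for noises that are more log-concave than the Gaussian.

**Theorem 4.2.** Fix $a>0$. There are even densities $f_n$, supported on intervals and satisfying $(\log f_n)''\le-1$ there, such that
$$R_n(f_n,a)\ge e^{-(1+o(1))a\sqrt{(\log n)/2}},\qquad\text{while}\qquad R_n(\phi,a)\le e^{-(1-o(1))a\sqrt{\log n}}.$$

Such densities are 1-sub-Gaussian. Yet $n$ observations with noise $f_n$ give no smaller risk than $n^{1/2+o(1)}$ observations with Gaussian noise.

Under ordinary log-concavity, a single fixed noise is much harder than the Gaussian.

**Theorem 4.3.** Let $n\ge n_0$ and $a\le c\log n/\log\log n$.

(a) Every log-concave $f$ of variance 1 satisfies $R_n(f,a)\le C(\log n)^{-ca}$.

(b) For a sufficiently small constant $b>0$,
$$A(t)=\frac{\exp(1-\cosh bt)}{(1+t^2)^2}\tag{4.1}$$
is the characteristic function of an even log-concave density. Rescaled to variance 1, this density satisfies $R_n(f,a)\ge c(\log n)^{-Ca}$.

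## 5 Discussion

The results also hold in the hierarchical model, where the $\mu_j$ are independent draws from a law $G$ and the target is $1-G(\{0\})$. The variance bound in Lemma 1.1 uses only $\sup|\kappa|$, and all our lower bounds use such priors.

Every $\omega$ constructed below has the form $|\hat\zeta|^2$ with $\zeta$ supported in $[-a/2,a/2]$. Choosing the best such density for a given noise therefore amounts to minimizing a Rayleigh quotient.

Our estimators require knowledge of $f$ and of a lower bound $a$ on the signal size. The least favourable noises in Theorems 2.3 and 4.2 depend on $n$, while those in Theorems 3.1 and 4.3 do not. We have not determined the exact constant in the exponent for the sub-Gaussian class.

## 6 Proofs

### 6.1 Two lemmas

**Lemma 6.1.** Let $g\in C^N[0,b]$ be real, with at least $N$ distinct zeros. Suppose $|g|\le1$ and $|g^{(k)}|\le q_1\cdots q_k$ for $1\le k\le N$. If $0<b\le\sum_{k=3}^N1/(eq_k)$, then $|g(0)|\le e^{-2}$.

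*Proof.* Rolle's theorem gives $y_0\le\dots\le y_{N-1}$ with $g^{(k)}(y_k)=0$. Put $y_N=b$ and
$$u_k(t)=\frac{|g^{(k)}(t)|}{q_1\cdots q_k}\,1_{\{t\le y_k\}}.$$
Then $u_k\le1$ and $u_{k-1}(t)\le q_k\int_t^bu_k$.

Let $\lambda$ be the continuous piecewise linear function on $[0,b]$ that has $\lambda(b)=N$ and has slope $eq_j$ wherever $j-1<\lambda<j$. The condition on $b$ gives $\lambda(0)\ge2$.

We prove $u_k\le e^{k-\lambda}$ by downward induction, the case $k=N$ being clear. If $\lambda(t)\le k-1$, the bound for $u_{k-1}(t)$ is trivial. Otherwise $\lambda'\ge eq_k$ on $(t,b)$, so
$$u_{k-1}(t)\le\int_t^b\lambda'e^{k-1-\lambda}\le e^{k-1-\lambda(t)}.$$
Hence $|g(0)|=u_0(0)\le e^{-2}$. $\square$

**Lemma 6.2.** Let $m\ge2$, and let $P$ be monic of degree $mD$ with zeros $x_1\le\dots\le x_{mD}$ in $[-1,1]$. Put
$$p(x)=\prod_{l=1}^D(x-x_{lm}),\qquad h=|p^m/P|^{1/(m-1)}.$$
Then $\mathrm{Leb}\{x\in\mathbb R:h(x)>\lambda\}\le C/\lambda$ for all $\lambda\ge2$.

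*Proof.* Let
$$\xi=\frac1{m-1}\sum_{l=1}^D\sum_{i=1}^{m-1}1_{(x_{lm-i},\,x_{lm})},\qquad H(w)=\exp\int\frac{\xi(s)}{s-w}\,ds.$$
Intervals with different $l$ are disjoint, so $0\le\xi\le1$ and $\int\xi\le2$. Direct integration gives $|H(x+i0)|=h(x)$ off the zeros of $P$.

For $\mathrm{Im}\,w>0$ we have $\arg H(w)\in[0,\pi)$. Also $H$ is analytic off $[-1,1]$, real on the rest of the real line, and equal to $1-w^{-1}\int\xi+O(|w|^{-2})$ at infinity. The Herglotz representation gives
$$H(w)=1+\int\frac{d\sigma(s)}{s-w}$$
for a positive measure $\sigma$ of mass $\int\xi\le2$. Kolmogorov's weak type inequality for Cauchy transforms states that $\mathrm{Leb}\{x:|H(x+i0)-1|>\lambda\}\le C\sigma(\mathbb R)/\lambda$. The claim follows. $\square$

### 6.2 Proof of Theorem 2.1

Let $\vartheta\in(0,1/4)$ be a universal constant, to be fixed in Step 3. Put $\eta=(\vartheta/72)^{2N}$, so that $C_0=2\log(72/\vartheta)$. Write $S=S_N$, $m=\lfloor2N/D\rfloor\ge2$ and $d=mD$, so that $N\le d\le2N$. Change variables by $t=S(1+x)/16$, and let
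$$\mathcal E=\{x\in[-1,1]:|A(t)|\le\eta\}.$$
We first find a monic polynomial $p$ of degree $D$, with zeros in $[-1,1]$, such that
$$\int_{\mathcal E}p^2\le C(4\sqrt\vartheta)^D.\tag{6.1}$$

If $\mathcal E$ is finite, take $p=x^D$. Suppose it is infinite. Then $S>4/q_1$, since otherwise $|A(t)-1|\le q_1t\le1/2$ on $[0,S/8]$. Hence $\sum_{k=3}^N1/q_k\ge S/2$, and $b=S/8$ meets the condition of Lemma 6.1.

*Step 1: a polynomial that is small on $\mathcal E$.* Choose $v_0,\dots,v_d$ in the compact set $\mathcal E$ to maximize $\prod_{i<j}|v_i-v_j|$. Let $P_i(x)=\prod_{j\ne i}(x-v_j)$. By maximality, $\max_{\mathcal E}|P_i|=|P_i(v_i)|$. We claim that this is at most $\vartheta^d$ for some $i$.

Suppose not, and let $\ell$ be the polynomial of degree at most $d$ that interpolates $\mathrm{Re}\,A$ at these $d+1$ points. At complex $x$ within distance 16 of $[-1,1]$, Lagrange's formula gives
$$|\ell|\le(d+1)\,\eta\,(18/\vartheta)^d\le1/2.$$
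Distance 16 in $x$ is distance $S$ in $t$. Also $S\ge j/q_j$ for $j\le N$. So Cauchy's estimate gives
$$\Big|\frac{d^k\ell}{dt^k}\Big|\le\frac{k!}{2S^k}\le\frac{q_1\cdots q_k}2\qquad(0\le k\le N,\ 0\le t\le S/8).$$
Since $|A^{(k)}|\le E|z|^k$, the function $g=\frac23(\mathrm{Re}\,A-\ell)$ of $t$ satisfies the assumptions of Lemma 6.1. But $g(0)\ge1/3>e^{-2}$. This contradiction proves the claim.

*Step 2: lowering the degree.* Apply Lemma 6.2 to this $P_i$, with $\lambda=\vartheta^{-D/2}$. On $\mathcal E\cap\{h\le\lambda\}$ we have $|p|\le\lambda|P_i|^{1/m}\le\vartheta^{D/2}$. The rest of $\mathcal E$ has measure at most $C\vartheta^{D/2}$, and $p^2\le4^D$ there. This proves (6.1).

*Step 3: the density.* Let $K=400$ and
$$W(x)=p(x)^2\Big(\frac{\sin Kx}{Kx}\Big)^{4D}.$$
By the extremal property of Chebyshev polynomials of the second kind, every monic $Q$ of degree $D$ satisfies
$$\int_{-1}^1Q^2\,dx\ge\int_{-1}^1Q^2\sqrt{1-x^2}\,dx\ge4^{-D}.$$
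Restricting to $|x|\le1/K$, rescaling, and using $\sin^41\ge1/2$, we get
$$\int W\ge K^{-1}(8K^2)^{-D}.$$
For $|x|>1$ we have $|p(x)|\le(2|x|)^D$, so $\int_{|x|>1}W\le2(4/K^4)^D$. Therefore
$$\frac{\int_{|x|>1}W+\int_{\mathcal E}W}{\int W}\le\Big(\frac{64}K\Big)^D+CK\big(32K^2\sqrt\vartheta\big)^D.$$
For a small enough universal $\vartheta$, each term is at most $(2e)^{-D}$.

As a function of $t$, $W$ has exponential type at most $64KD/S$. This is at most $a$ if $c_0=1/(64K)$. Normalizing $W$ gives $\omega$. $\square$

### 6.3 Proof of Theorem 2.2

Take $N=\lfloor\gamma\log n/(2C_0)\rfloor$ and $D=\lfloor\min\{c_0aS_N,N\}\rfloor$. Since $1/q_k$ is nonincreasing, $S_N\ge NT_n/\log n$. It follows that $D+1\ge c\min\{aT_n,\log n\}$ with $c=c(\gamma)$. This also holds when $N=0$, because $\log n$ is then bounded.

If $D=0$, take $\hat\epsilon=0$. Otherwise use (1.1) with the density of Theorem 2.1 and $\eta=e^{-C_0N}\ge n^{-\gamma/2}$. Lemma 1.1 bounds the error by $2e^{-D}\epsilon_n(\mu)+2n^{\gamma-1/2}n^{-\gamma/2}$. $\square$

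### 6.4 Tools for the lower bounds

Let $G_\pm$ be laws on $\{0\}\cup\{|u|\ge a\}$ whose masses at 0 differ by $\Delta$. Suppose the $n$-fold products of $f*G_+$ and $f*G_-$ are within total variation distance $1/2$. Then
$$R_n(f,a)\ge\frac\Delta4-\frac1{2\sqrt n}.\tag{6.2}$$
To see this, draw the means independently from $G_\pm$. Le Cam's two-point bound gives average error at least $\Delta/4$ for the target $1-G_\pm(\{0\})$. This target differs from $\epsilon_n(\mu)$ by at most $1/(2\sqrt n)$ in mean.

We use the classical measure dual to the Dolph–Chebyshev window (Dolph, 1946). For $\tau>0$, let $u_j=(a^2+\pi^2j^2/\tau^2)^{1/2}$ and
$$\nu_1=\frac{a\tanh a\tau}{\tau}\sum_{j\in\mathbb Z}\frac{(-1)^j}{u_j^2}\cdot\frac{\delta_{u_j}+\delta_{-u_j}}2,\qquad \nu=\nu_1-\frac{\delta_0}{\cosh a\tau}.$$
The identity $\sum_ju_j^{-2}=(\tau/a)\coth a\tau$ shows that $|\nu_1|$ has mass 1.

Let $\Phi(u)=u\sqrt{u^2-a^2}\,\sin(\tau\sqrt{u^2-a^2})$, which is entire. The atoms of $\nu$ are the residues of $a\tanh(a\tau)/\Phi$. On the circles $|u|=(J+\frac12)\pi/\tau$, with $J$ a large integer, $|\Phi(u)|\ge c|u|^2e^{\tau|\mathrm{Im}\,u|}$. Integrating $e^{itu}/\Phi(u)$ over these circles shows that $\hat\nu(t)=0$ for $|t|\le\tau$.

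For any law $H$ on $\{|u|\ge a\}$, put
$$G_\pm=\tfrac14(\delta_0+|\nu_1|\pm\nu)+\tfrac12H.\tag{6.3}$$
These are probability laws, with $G_+-G_-=\nu/2$ and $\Delta\ge e^{-a\tau}/2$.

**Lemma 6.3.** Suppose $f$ is a density and $\|f-g\|_1\le1/n$ for some integrable $g$ whose Fourier transform vanishes outside $[-\tau,\tau]$. Then
$$R_n(f,a)\ge\tfrac18e^{-a\tau}-\tfrac12n^{-1/2}.\tag{6.4}$$
Such a $g$ exists if $A\in C^1$, $\tau\ge1$ and $\int_{|t|>\tau/2}(|A|^2+|A'|^2)\le cn^{-2}$.

*Proof.* We have $g*\nu=0$, so $\|f*(G_+-G_-)\|_1\le1/n$ and (6.2) applies.

For the last statement, take $\hat g(t)=A(t)\chi(t/\tau)$, where $\chi$ is a fixed smooth even function that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Then apply $\|v\|_1\le C(\|\hat v\|_2+\|\hat v'\|_2)$ to $v=f-g$. $\square$

### 6.5 Proof of Theorem 2.3

We adapt the product construction from the Denjoy–Carleman theorem. The building block comes from Jin's triangle family:
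$$s(x)=\frac{6(x-\sin x)}{x^3}=3\int_0^1(1-\xi)^2\cos(x\xi)\,d\xi.$$
It satisfies $s(x)\asymp(1+x^2)^{-1}$. It decreases on $(0,\infty)$, because $-s'$ has the sign of $x-3\sin x/(2+\cos x)$, whose derivative is $(1-\cos x)^2/(2+\cos x)^2$.

Choose a universal $K\ge1$ with $s(Kx)^2\le e^{-4}K^{-2}s(x)^2$ for $x\ge1$. Let $J=\lfloor\log n\rfloor$ and
$$v(x)=\prod_{j=1}^Js(x/q_j)^2,\qquad m_k=\int|x|^kv(x)\,dx.$$
For $1\le k\le J$, the moment $m_k$ is finite, and $v(Kx)\le(e^{-4}K^{-2})^kv(x)$ when $|x|\ge q_k$. A change of variables gives
$$\int_{|x|>Kq_k}|x|^kv\le\frac{m_k}2,\qquad \int_{|x|>Kq_J}v\le e^{-4J}m_0.$$
The first inequality yields $m_k\le2Kq_km_{k-1}$.

Let $Y$ have density $v/m_0$. Let $g$ be the density of $Y/(2K)$, and let $f$ be its conditional density given $|Y|\le Kq_J$. This conditioning lowers absolute moments, so $f$ meets the required moment bounds for $k\le J$. It meets them for $k>J$ because $|z|\le q_J$. Thus $f\in\mathcal F(q)$, and $f$ is symmetric and unimodal.

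Finally, $\|f-g\|_1\le2e^{-4J}\le1/n$, and $\hat g$ vanishes outside $[-4KT_n,4KT_n]$. Apply Lemma 6.3. The term $n^{-1/2}$ is negligible when $aT_n\le c\log n$ and $n\ge n_0$. $\square$

### 6.6 Proof of Theorem 3.1

In this proof, constants may depend on $a$ but on nothing else. Note that $k\ge2$.

*Upper bound.* Put $m=k+1$, so that $2/m<a$, and let $\eta=n^{-1/2}$. By Lemma 1.1, it suffices to find an $a$-admissible $\omega$ with
$$\int\omega\,\min\{1,\eta/|A|\}\le C\eta^{1/k}.\tag{6.5}$$

Let $d=mD$ be large. Round $z$ to the grid $\{(2j-d)/d:0\le j\le d\}$, obtaining probabilities $\pi_j$ and an amplitude $A_d$ with $|A_d(t)-A(t)|\le|t|/d$. With $x=x(t)=d^{-1}\cot(t/d)$,
$$A_d(t)=\big(d\sin(t/d)\big)^dQ(x),\qquad Q(x)=\sum_j\pi_j(x+i/d)^j(x-i/d)^{d-j}.$$
The polynomial $Q$ is monic. Its zeros lie in $|x|\le1$: for complex $|x|>1$, each nonzero term of $Q(x)/x^d$ has argument less than $d\arcsin(1/d)\le\pi/2$ in modulus.

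Let $P$ be the monic polynomial whose zeros are the real parts of the zeros of $Q$. Then $|P|\le|Q|$ on $\mathbb R$. Take $p$ and $h$ from Lemma 6.2, and define
$$\Lambda(t)=\big(d\sin(t/d)\big)^Dp(x)=\prod_{l=1}^D\big(\cos(t/d)-d\,x_{lm}\sin(t/d)\big).$$
This is a real trigonometric polynomial of exponential type at most $1/m$, with $\Lambda(0)=1$. Writing $h$ for $h(x(t))$, we have almost everywhere
$$|\Lambda|^m\le|A_d|\,h^k.\tag{6.6}$$

The map $t\mapsto x$ has period $\pi d$ and sends $(0,\pi d)$ bijectively onto $\mathbb R$. Its derivative satisfies $|dx/dt|=\sum_{l\in\mathbb Z}(t+l\pi d)^{-2}$. Hence Lemma 6.2 gives $\int_{\{h>\lambda\}}t^{-2}dt\le C/\lambda$ for $\lambda\ge2$.

Let $\beta=(a-2/m)/6$ and $\sigma(t)=(\sin\beta t/(\beta t))^2$. Since $\sigma$ is integrable and $\sigma(t)\le Ct^{-2}$,
$$\int_{\{h>\lambda\}}\sigma\le C/\lambda\qquad\text{for all }\lambda>0.\tag{6.7}$$

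Put $V=\Lambda\sigma$. By (6.6), (6.7) and $k/m<1$, we have $\int|V|\le\int h^{k/m}\sigma\le C$. As $V$ has type at most $a$, Fourier inversion gives $|V|+|V'|\le C$. Together with $V(0)=1$, this gives $\int V^2\sigma\ge c$.

Let $\omega$ be proportional to $V^2\sigma$. Its type is at most $2/m+6\beta=a$, so it is admissible. Using $\min\{1,y\}\le y^{2/m}$ and (6.6),
$$V^2\min\{1,\eta/|A_d|\}\le C\min\{1,(\eta^{1/k}h)^r\},\qquad r=\frac{2k}{k+1}>1.$$
By (6.7),
$$\int\sigma\min\{1,(\eta^{1/k}h)^r\}\le C\eta^{1/k}\int_0^1ry^{r-2}dy\le C\eta^{1/k}.$$
This proves (6.5) for $A_d$, with a constant independent of $d$ and $f$. Replacing $A_d$ by $A$ changes the integral by at most $C\int\sigma(t)\min\{1,|t|/(d\eta)\}\,dt$. This is less than $\eta^{1/k}$ for large $d$.

*Lower bound.* Let $\psi(x)=1/(1+x^2)$ and $w\ge1$. Let $b_j$, $j\in\mathbb Z$, be probabilities proportional to $\psi((j-\frac12)/w)$. Since $b_j=b_{1-j}$, the formula
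$$G_\pm(\{aj\})=(1\pm(-1)^j)\,b_j$$
defines two probability laws. They have $\Delta=2b_0\ge c/w$.

With the binomial noise, the value $a(j-k/2)$ is observed with probability
$$2^{-k}\sum_{i=0}^k\binom ki\big(1\pm(-1)^{j-i}\big)b_{j-i}.$$
Both probabilities are at least $cb_j$. Their difference is, up to sign, $2^{1-k}$ times a $k$-th finite difference of $b$. It is therefore at most $Cw^{-k}b_j$ in modulus, because $|\psi^{(k)}|\le C\psi$ and $\psi$ varies by a bounded factor over intervals of length $k$.

Hence the $\chi^2$ divergence is at most $Cw^{-2k}$. Take $w$ to be a large multiple of $n^{1/(2k)}$ and apply (6.2). Since $k\ge2$, the term $n^{-1/2}$ is negligible. $\square$

### 6.7 Proof of Theorem 4.1

A 1-sub-Gaussian noise satisfies $E|z|^k\le C^k\sqrt{k!}$. Theorem 2.2 with $q_k=C\sqrt k$ gives the upper bound. For $A(t)=e^{-t^2/2}$, Lemma 6.3 applies with $\tau=C\sqrt{\log n}$ and gives the lower bound. $\square$

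### 6.8 Proof of Theorem 4.2

We use a window of Kaiser's type (Kaiser, 1966) twice, first as $\omega$ and then as the noise. Let $g_{b,\tau}$ be the density proportional to
$$\frac{\sinh^2\big(\frac\tau2\sqrt{b^2-x^2}\big)}{b^2-x^2}.$$
It is entire of exponential type $\tau$. Suppose $b\ge2$ and $1/b\le\tau\le2b$. The displayed function is at least $ce^{b\tau}/b^2$ on $[-1,1]$, and at most $\min\{b^2,(x^2-b^2)^{-1}\}$ for $|x|\ge b$. Thus
$$g_{b,\tau}(x)\le Cb^6e^{-b\tau}\psi(x)\qquad(|x|\ge b),\tag{6.8}$$
where again $\psi(x)=1/(1+x^2)$. Fix a small $\gamma>0$.

For Gaussian noise, take $b=(1-\gamma)\sqrt{\log n}$, $\omega=g_{b,a}$ and $\eta=e^{-b^2/2}$. Lemma 1.1 gives
$$R_n(\phi,a)\le Cb^6e^{-ab}+2n^{-\{1-(1-\gamma)^2\}/2}.$$

For the harder noise, take $b=(1+\gamma)\sqrt{(\log n)/2}$ and $\tau=b+2/b$. Let $f_n$ be $g=g_{b,\tau}$ conditioned on $[-b,b]$. The product formula for $\sinh$ gives $g(x)\propto\prod_{j\ge1}(1-x^2/x_j^2)^2$, with $x_j^2=b^2+4\pi^2j^2/\tau^2$. On $[-b,b]$, therefore,
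$$(\log f_n)''\le-4\sum_{j\ge1}x_j^{-2}=-\frac\tau b\coth\frac{b\tau}2+\frac2{b^2}\le-1.$$
In particular $f_n(0)\ge(2\pi)^{-1/2}$. Also $f_n(x)/f_n(0)\to e^{-x^2/2}$ locally uniformly. So $f_n$ gives mass at least $c_a>0$ to each of $[a,a+1]$ and $[-a-1,-a]$.

Let $M=\psi*|\nu|$. It has mass at most $2\pi$ and satisfies $M(x+y)\le2(1+y^2)M(x)$. In (6.3), take $H$ proportional to $M1_{\{|u|\ge a\}}$. Using noise values in $[-a-1,-a]$ when $x\ge0$, and in $[a,a+1]$ when $x<0$, we obtain
$$(f_n*G_\pm)(x)\ge c_aM(x).$$
Since $g*\nu=0$, (6.8) gives $|f_n*\nu|\le Cb^6e^{-b^2}M$. The $\chi^2$ divergence between $f_n*G_+$ and $f_n*G_-$ is thus $O(b^{12}e^{-2b^2})=o(1/n)$. By (6.2), the bound (6.4) holds for $f_n$.

Letting $\gamma\to0$ slowly proves both assertions. $\square$

### 6.9 Proof of Theorem 4.3

(a) We may centre the noise. By Borell's lemma (Borell, 1974), a centred log-concave variable of variance 1 satisfies $E|z|^k\le C^kk!$. Apply Theorem 2.2 with $q_k=Ck$.

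(b) Let $L$ be the inverse Fourier transform of $\exp(1-\cosh t)$. It is real and even, and has integral 1. Shifting the contour to $\mathrm{Im}\,t=\pm1$ gives $|L(y)|\le Ce^{-|y|}$.

The density $\ell(x)=\frac14(1+|x|)e^{-|x|}$ has characteristic function $(1+t^2)^{-2}$. So (4.1) is the Fourier transform of the even smooth function
$$f(x)=\int\ell(x-by)L(y)\,dy.$$

Write $4\ell(v)=e^{-v}(1+v+r(v))$, where $r(v)=\{(1-v)e^{2v}-1-v\}1_{\{v<0\}}$. Then $r\in C^2$ and $|r|+|r'|+|r''|\le C|v|1_{\{v<0\}}$. For $x\ge0$ and $b\le1/2$,
$$F(x):=4e^xf(x)=\alpha x+\beta+r_b(x),\qquad r_b(x)=\int e^{by}r(x-by)L(y)\,dy,$$
where $\alpha,\beta\to1$ as $b\to0$. For $j=0,1,2$, the integrand of $r_b^{(j)}(x)$ vanishes unless $by>x$, so
$$(1+x)|r_b^{(j)}(x)|\le Cb\int_0^\infty y(1+y)e^{-y/2}dy\le Cb.$$
For small $b$, it follows that $F>0$ and $F'^2-FF''\ge1/2$ on $[0,\infty)$. Hence $f$ is positive and $(\log f)''<0$ there, and by symmetry on all of $\mathbb R$.

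Finally, both (4.1) and its derivative are $O(\exp(-\frac12\cosh bt))$. After rescaling to variance 1, Lemma 6.3 therefore applies with $\tau=C\log\log n$. $\square$

## References

Bang, T. (1953). The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.* **1**, 137–152.

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* **49**, 615–649.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12**, 239–252.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38**, 100–145.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47**, 93–126.

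Chen, X. (2019). Uniformly consistently estimating the proportion of false null hypotheses via Lebesgue–Stieltjes integral equations. *J. Multivariate Anal.* **173**, 724–744.

Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE* **34**, 335–348.

Gugushvili, S., van Es, B. and Spreij, P. (2011). Deconvolution for an atomic distribution: rates of convergence. *J. Nonparametr. Stat.* **23**, 1003–1029.

Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.* **35**, 1535–1558.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. B* **70**, 461–493.

Kaiser, J. F. (1966). Digital filters. In *System Analysis by Digital Computer*. Wiley, New York.

Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* **16**, 63–76.

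Nazarov, F., Sodin, M. and Volberg, A. (2004). Lower bounds for quasianalytic functions, I. How to control smooth functions. *Math. Scand.* **95**, 59–79.

Trong, D. D., Phuong, C. X., Tuyen, T. T. and Thanh, D. N. (2014). Tikhonov's regularization to the deconvolution problem. *Comm. Statist. Theory Methods* **43**, 4384–4400.
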